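# AN ELEMENTARY PROOF OF THE LIMIT LAW FOR THE MAXIMUM DEVIATION OF A SMOOTH DENSITY ESTIMATE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $X_1,\dots,X_n$ be independent observations with density $f$, and let

$$f_n(x)=\frac1{nb}\sum_{i=1}^n w\Big(\frac{x-X_i}{b}\Big)\tag{1}$$

be the estimate with weight function $w$ and bandwidth $b=b(n)\to0$. Its largest standardized deviation on the unit interval is

$$M_n=\max_{0\le x\le1}\Big(\frac{nb}{\alpha f(x)}\Big)^{1/2}\{f_n(x)-Ef_n(x)\},\qquad \alpha=\int w^2 .\tag{2}$$

The theorem in Section 3 of Rosenblatt [14], obtained jointly with Bickel, gives the limiting distribution of $M_n$. Woodroofe [15] had earlier treated the maximum over a discrete set of points. The limit law is

$$P\Big[M_n\le(2\log b^{-1})^{1/2}+\frac{A+z}{(2\log b^{-1})^{1/2}}\Big]\to e^{-e^{-z}},\tag{3}$$

where

$$A=\log\frac{\lambda^{1/2}}{2\pi},\qquad \lambda=\frac1\alpha\int (w')^2 .\tag{4}$$

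We prove (3) when $f$ is positive and continuously differentiable near $[0,1]$, $w$ is twice continuously differentiable with $(1+v^4)|w''(v)|$ bounded, and $nb^3/(\log b^{-1})^9\to\infty$. This includes the bandwidths $n^{-1/24}=O(b)$ of [14], and the condition imposed there on the Fourier transform of $w$ is not needed.

One constant in [14] has to be corrected. Formula (64) of that paper has $2\lambda$ where (4) has $\lambda$. With that centering the limit is $\exp(-2^{-1/2}e^{-z})$, as (3) shows. The value in (4) agrees with the classical one for Gaussian processes ([12], Theorem 8.2.7).

The customary proofs have three parts. The estimate is approximated by a Gaussian process, that process is compared with a stationary one, and the limit theorem for stationary Gaussian maxima ([9], [12]) is quoted. For the first part, [14] uses a multidimensional Berry–Esseen bound and [4] uses a strong approximation of the empirical process. Later treatments such as [10] use the approximation of Komlós, Major and Tusnády [11]. Chernozhukov, Chetverikov and Kato [7] instead couple the suprema directly, which leaves a Gaussian supremum to be analyzed. The quoted Gaussian theorem is substantial in its own right, resting on the theory of upcrossings and the normal comparison lemma.

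None of these results is used here. A single inequality, proved by Taylor's formula, makes the process Gaussian, makes it stationary, and cuts it into independent blocks. The exceedance probability of one block is then found by conditioning on one normal variable and applying Fatou's lemma.

The devices themselves are borrowed. The inequality is Lindeberg's replacement argument [13] applied to a smoothed maximum, as in Chatterjee [5]. It is a simple variant of the bounds in [6] and [8], which together with [7] are the closest earlier work. Conditioning on a high value and counting last exceedances follow Berman [3], Albin [1], and Albin and Choi [2]. Blocks with gaps and the discrete form of Rice's formula are standard [12]. The contribution of this note is to arrange these ideas so that the whole theorem, Gaussian part included, follows from two short lemmas.

**2. The rescaled estimate and its covariance.** *Assume that $f$ is continuously differentiable on an open interval containing $[0,1]$ and positive on $[0,1]$. Assume that $w$ is integrable with integral one and twice continuously differentiable, with $(1+v^4)|w''(v)|$ bounded.* Put

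$$T=b^{-1},\qquad a=(2\log T)^{1/2},\qquad k=\alpha^{-1/2}w .$$

*The condition on the bandwidth is that $T\to\infty$ and*

$$(T^3/n)^{1/2}=o(a^{-9}).\tag{5}$$

The letter $C$ denotes constants depending only on $f$ and $w$, and $n$ is always taken large.

Since $k''$ is integrable, $k'$ has limits at $\pm\infty$, and these vanish because $k$ is integrable. Integrating from infinity, and then repeating the argument for $k$, we get

$$|k^{(i)}(v)|\le C(1+|v|)^{-2-i},\qquad i=0,1,2 .\tag{6}$$

The function $r(t)=\int k(v)k(v+t)\,dv$ is even and continuously differentiable, with $r(0)=1$ and $r'(0)=0$. It satisfies

$$|r(t)|\le\frac C{1+t^2},\qquad 1-r(t)\sim\tfrac12\lambda t^2\quad(t\to0),\qquad \sup_{t\ge\delta}r(t)<1\quad(\delta>0).\tag{7}$$

The first relation follows from (6). The other two follow from the first and the identity $2(1-r(t))=\int\{k(v+t)-k(v)\}^2dv$. The integral is positive for $t\neq0$, since $k$ is not periodic.

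With $W$ a two-sided Brownian motion, let

$$G(t)=\int k(t-s)\,dW(s)=\int k'(t-s)W(s)\,ds .\tag{8}$$

This is a centered stationary Gaussian process with covariance $r$. Since $W(s)=O(1+|s|)$ almost surely, (6) permits differentiation under the last integral. Thus $G$ has differentiable paths, and $G'(0)=\int k'(-s)\,dW(s)$ is normal with mean zero and variance $\lambda$.

The substitution $x=bt$ turns $M_n$ into the maximum over $0\le t\le T$ of

$$Z(t)=\{nbf(bt)\}^{-1/2}\sum_{i=1}^n\{k(t-TX_i)-Ek(t-TX_i)\}.\tag{9}$$

To find the covariance of $Z$, note that if $|g(v)|\le C/(1+v^2)$, then uniformly for $0\le t\le T$,

$$T\,Eg(t-TX_1)=\int g(v)f(bt-bv)\,dv=f(bt)\int g+O(b^{1/2}).\tag{10}$$

Indeed, choose $c>0$ so that $f$ is continuously differentiable on $[-c,1+c]$. For $|v|\le cT$ we have $|f(bt-bv)-f(bt)|\le C|bv|^{1/2}$, and $|v|^{1/2}g(v)$ is integrable. The range $|v|>cT$ contributes $O(b)$ to both integrals, because there $|g|\le Cb^2$, while $\int f(bt-bv)\,dv=T$.

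Taking $g(v)=k(v)k(v+s-t)$ and then $g=k$ gives

$$T\operatorname{Cov}\{k(s-TX_1),k(t-TX_1)\}=f(bt)\,r(s-t)+O(b^{1/2}).$$

By symmetry the factor $f(bt)$ may be replaced by $f(bs)$, and hence by the geometric mean of the two. Therefore

$$\operatorname{Cov}\{Z(s),Z(t)\}=r(s-t)+O(b^{1/2})\qquad\text{uniformly for }0\le s,t\le T.\tag{11}$$

Finally, $Z'(t)$ is the expression (9) with $k'$ in place of $k$, minus $bf'(bt)Z(t)/(2f(bt))$. So (10) with $g=(k')^2$, together with (11), gives

$$EZ'(t)^2\le C,\qquad 0\le t\le T.\tag{12}$$

**3. The maximum of the process $Z$.** Let $\varphi$ be the standard normal density, and write

$$u(z)=a+\frac{A+z}a,\qquad \mu(v)=\Big(\frac\lambda{2\pi}\Big)^{1/2}\varphi(v)=e^{A-v^2/2}.$$

Since $u(z)^2/2=\log T+A+z+o(1)$,

$$T\mu(u(z))\to e^{-z}.\tag{13}$$

We say that a sequence of random variables $V_n$ *has the Gumbel limit* if $P[V_n\le u(z)]\to e^{-e^{-z}}$ for every $z$. The proof that $M_n$ has this property takes four stages, and the theorem is stated at the end.

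(i) *Passage to a grid.* Let $N=\lceil T^3\rceil$ and $q=T/N\le T^{-2}$. By the Schwarz inequality,

$$0\le M_n-\max_{1\le j\le N}Z(jq)\le\Big(q\int_0^TZ'(t)^2\,dt\Big)^{1/2}.\tag{14}$$

By (12) the right side has mean square at most $CqT\le C/T$, so it is $o(1/a)$ in probability. *It is therefore enough to show that $\max_{j\le N}Z(jq)$ has the Gumbel limit.*

(ii) *Comparison of maxima.* Write $\|x\|=\max_j|x_j|$ for a vector $x$.

LEMMA 1. *Let $S=\xi_1+\dots+\xi_n$ and $S^*=\xi_1^*+\dots+\xi_n^*$ each be a sum of independent, identically distributed, centered random vectors in $R^d$, where $d\le N$ and $N\ge2$. Put*

$$D=\max_{j,l}|ES_jS_l-ES_j^*S_l^*|,\qquad \Gamma=nE\|\xi_1\|^3+nE\|\xi^*_1\|^3,$$

*and suppose $\Gamma<\infty$. Then for real $v$ and $\varepsilon>0$, with $\beta=2\varepsilon^{-1}\log N$,*

$$P[\max_jS_j\le v-\varepsilon]\le P[\max_jS^*_j\le v+\varepsilon]+2/N+\beta^2D+\beta^3\Gamma.\tag{15}$$

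PROOF. Let

$$\sigma_j(x)=e^{\beta(x_j-v)},\qquad \sigma=\sum_j\sigma_j,\qquad H=e^{-\sigma}.$$

If $\max x_j\le v-\varepsilon$, then $\sigma\le1/N$ and $H\ge1-1/N$. If $\max x_j>v+\varepsilon$, then $\sigma>N^2$ and $H<1/N$. As $0\le H\le1$, it suffices to show that $|EH(S)-EH(S^*)|\le\beta^2D+\beta^3\Gamma$.

Differentiation gives

$$\begin{aligned}\sum_{j,l}|\partial_j\partial_lH|&\le\beta^2(\sigma+\sigma^2)e^{-\sigma}\le2\beta^2,\\ \sum_{j,l,m}|\partial_j\partial_l\partial_mH|&\le\beta^3(\sigma+3\sigma^2+\sigma^3)e^{-\sigma}\le6\beta^3 .\end{aligned}\tag{16}$$

Take the two families of summands independent, and replace $\xi_i$ by $\xi_i^*$ for $i=1,\dots,n$ in turn. At the $i$th step let $R$ be the sum of the other $n-1$ terms, which is independent of $\xi_i$ and $\xi^*_i$. Expand $H(R+\xi_i)$ and $H(R+\xi_i^*)$ to second order about $R$.

The linear terms have mean zero. By (16), the means of the quadratic terms differ by at most $\beta^2D/n$, and the remainders are at most $\beta^3\|\xi_i\|^3$ and $\beta^3\|\xi_i^*\|^3$. Summing over $i$ completes the proof. ∎

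The lemma will be applied to two kinds of vectors. One is $(Z(jq))_{j\le N}$, whose summands are bounded by $C(T/n)^{1/2}$. The other is a Gaussian vector $Y$ with at most $N$ standard normal coordinates. Such a vector is distributed as a sum of $n$ independent copies of $n^{-1/2}Y$, and

$$E\|Y\|^3\le\Big(\sum_j EY_j^6\Big)^{1/2}\le(15N)^{1/2}.$$

For any two vectors of these kinds, (5) therefore gives

$$\Gamma\le C(T^3/n)^{1/2}=o(a^{-9}).\tag{17}$$

Fix $\delta>0$ and take $\varepsilon=\delta/a$, so that $\beta=O(a^3)$. If $D=o(a^{-6})$, then (15), used in both directions, yields

$$P[\max S_j^*\le u(z-2\delta)]-o(1)\le P[\max S_j\le u(z)]\le P[\max S_j^*\le u(z+2\delta)]+o(1).$$

Letting $n\to\infty$ and then $\delta\to0$, we conclude the following.

*If the covariances of two such vectors agree uniformly to within $o(a^{-6})$, and the maximum of one has the Gumbel limit, then so does the maximum of the other.*

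(iii) *A single block.* Write $\bar G_m=\max_{1\le j\le m}G(jq)$.

LEMMA 2. *Let $u\to\infty$ and $uq\to0$. Then, uniformly in $m\ge1$ and $0\le v\le u$,*

$$P[\bar G_m>v]\le e^{-v^2/2}+(1+o(1))\,mq\,\mu(v).\tag{18}$$

*If also $mq\to\infty$ and $\log(mq)=o(u^2)$, then*

$$P[\bar G_m>u]\sim mq\,\mu(u).\tag{19}$$

PROOF. Write $G(s)=r(s)G(0)+\Delta(s)$. The process $\Delta$ is independent of $G(0)$, and it has $\Delta(0)=0$ and $\Delta'(0)=G'(0)$.

Let $\rho=r(q)$, which is positive for small $q$. The event $G(0)>v\ge G(q)$ says that

$$v<G(0)\le v+V,\qquad V=\{v(1-\rho)-\Delta(q)\}/\rho .$$

Here $\Delta(q)$ has variance $1-\rho^2\sim\lambda q^2$, and $v(1-\rho)=O(uq^2)=o(q)$. Since $\varphi$ decreases on $[v,\infty)$,

$$P[G(0)>v\ge G(q)]\le\varphi(v)\,EV^+\le(1+o(1))\,q\,\mu(v).$$

If $\bar G_m>v$, then either $G(mq)>v$, or $G(jq)>v\ge G((j+1)q)$ for some $1\le j<m$. This proves (18), and with it the upper bound in (19).

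For the lower bound, consider the events

$$\{G(jq)>u,\ \ G((j+i)q)\le u\text{ for }1\le i\le m\},\qquad j=1,\dots,m .$$

They are disjoint, and each implies $\bar G_m>u$. By stationarity, and by conditioning on $G(0)=u+qx$,

$$P[\bar G_m>u]\ge mP[G(0)>u\ge\bar G_m]=mq\int_0^\infty\varphi(u+qx)\,p(x)\,dx,\tag{20}$$

where $p(x)$ is the probability that

$$\Delta(s)+r(s)(u+qx)\le u\qquad\text{for } s=q,2q,\dots,mq.\tag{21}$$

Fix $x>0$ and $\delta>0$. Put $\eta=1-\sup_{s\ge\delta}r(s)$, which lies in $(0,1]$ by (7).

For $q\le s\le\delta$, the inequality in (21) holds whenever $\Delta(s)\le-sx$, because $r(s)\le1$ and $q\le s$.

For grid points $\delta<s\le mq$, the left side of (21) is at most

$$\bar G_m+|G(0)|+(1-\eta)u+qx .$$

This is at most $u$ with probability tending to one, since (18) gives

$$P[\bar G_m>\eta u/2]\le C(1+mq)e^{-\eta^2u^2/8}\to0 .$$

It follows that

$$\liminf p(x)\ge P[\Delta(s)\le-sx\text{ for all }0\le s\le\delta].$$

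As $\delta\downarrow0$ the events on the right increase, and their union contains $\{\Delta'(0)<-x\}$. Hence $\liminf p(x)\ge P[G'(0)<-x]$. Also $\varphi(u+qx)/\varphi(u)\to1$. Fatou's lemma applied to (20) now gives

$$\liminf\frac{P[\bar G_m>u]}{mq\,\varphi(u)}\ge\int_0^\infty P[G'(0)<-x]\,dx=\Big(\frac\lambda{2\pi}\Big)^{1/2},$$

which is the lower bound in (19). ∎

(iv) *Many blocks.* Set

$$m=\lceil a^5/q\rceil,\qquad \ell=\lceil a^4/q\rceil,\qquad K=\lfloor N/(m+\ell)\rfloor .$$

Divide the grid $q,2q,\dots,Nq$ into $K$ blocks of $m$ points, each followed by a gap of $\ell$ points, and a final stretch of fewer than $m+\ell$ points. Then $K\sim T/a^5$ and $Kmq\sim T$. Lemma 2 applies with $u=u(z)$.

Let $Y$ consist of $K$ independent copies of $(G(q),\dots,G(mq))$. By (19) and (13),

$$P[\max_j Y_j\le u]=\{1-(1+o(1))\,mq\,\mu(u)\}^K\to e^{-e^{-z}}.$$

Compare $Y$ with the restriction of $G$ to the blocks. Within a block the covariances are equal. Points in different blocks are at least $a^4$ apart, so by (7) the remaining covariances differ by $O(a^{-8})$. By (ii), the maximum of $G$ over the blocks has the Gumbel limit.

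By (18) and (13), the probability that $G$ exceeds $u$ at some grid point outside the blocks is

$$O\big((Ka^4+a^5)/T\big)=O(1/a).$$

Thus $\max_{j\le N}G(jq)$ has the Gumbel limit.

By (11), the covariances of $(Z(jq))$ and $(G(jq))$ differ by $O(T^{-1/2})=o(a^{-6})$. A second use of (ii) shows that $\max_{j\le N}Z(jq)$ has the Gumbel limit. In view of (i), the following result is proved.

THEOREM. *Let the density $f$ be continuously differentiable on an open interval containing $[0,1]$, and positive on $[0,1]$. Let $w$ be integrable with integral one and twice continuously differentiable, with $(1+v^4)|w''(v)|$ bounded. Suppose that $b\to0$ and $nb^3/(\log b^{-1})^9\to\infty$, as is the case when $b\to0$ and $n^{-1/24}=O(b)$. Then for every real $z$,*

$$P\left[\max_{0\le x\le1}\Big(\frac{nb}{\alpha f(x)}\Big)^{1/2}\{f_n(x)-Ef_n(x)\}\le(2\log b^{-1})^{1/2}+\frac{A+z}{(2\log b^{-1})^{1/2}}\right]\to e^{-e^{-z}},$$

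*where $\alpha=\int w^2$ and $A=\log\{(\alpha^{-1}\int(w')^2)^{1/2}/2\pi\}$.*

The proof is short because the dimension enters the smoothing parameter $\beta$ of Lemma 1 only through its logarithm, and the covariances enter only through their largest difference. The grid can then be so fine that interpolation needs only the Schwarz inequality. At the same time the blocks can be so short that the first-moment bound (18) rules out clustering.

**4. Smaller bandwidths and the ends of the interval.** Two extensions follow with little extra work. Neither is used above.

*The theorem remains true when $b\to0$ and $nb/(\log b^{-1})^9\to\infty$.* Condition (5) entered only through (17), which we sharpen by the stability argument of [6]. Put $\pi_j=\sigma_j/\sigma$. By Hölder's inequality and the computation in (16), for $0\le\theta\le1$,

$$\Big|\frac{d^3}{d\theta^3}H(x+\theta y)\Big|\le6\beta^3\sum_j\pi_j(x+\theta y)|y_j|^3\le6\beta^3e^{2\beta\|y\|}\sum_j\pi_j(x)|y_j|^3 .$$

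The hypothesis now reads $(T/n)^{1/2}=o(a^{-9})$, so the summands $\xi_i$ of $(Z(jq))$ satisfy $\beta\|\xi_i\|\le1$ for large $n$. Since $R$ is independent of $\xi_i$ and $\sum\pi_j=1$, the term $nE\|\xi_1\|^3$ in $\Gamma$ can be replaced by

$$e^2\,n\max_jE|\xi_{1j}|^3\le C(T/n)^{1/2}\max_j EZ(jq)^2\le C(T/n)^{1/2}.$$

For a Gaussian vector, use moments of order $2\lceil\log N\rceil$ in place of sixth moments. This gives $E\|Y\|^3\le C(\log N)^{3/2}\le CT^{1/2}$. Both contributions to $\Gamma$ are then $O((T/n)^{1/2})=o(a^{-9})$, as required. We have not tried to optimize the power of the logarithm.

*The theorem also remains true when $f$ is positive and continuously differentiable only on $[0,1]$, with one-sided derivatives at the ends, provided $f$ is bounded in a neighborhood of $[0,1]$.* The left side of (10) is still bounded, so $EZ(t)^2$ and $EZ'(t)^2$ are bounded on $[0,T]$.

Put $L=a^4$. For $s,t\in[L,T-L]$, the proof of (11) acquires only the additional error

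$$C\int_{|v|>L}|k(v)k(v+s-t)|\,dv=O(a^{-8}).$$

Section 3 therefore applies to $[L,T-L]$, with $q=(T-2L)/N$.

It remains to discard the two end intervals. Both $Z(t)$ and $Z'(t)$ are sums of independent, centered, uniformly bounded terms with bounded total variance, so their sixth moments are bounded. From

$$\max_{[0,L]}Z^6\le Z(0)^6+6\int_0^L|Z|^5|Z'|$$

we get $P[\max_{[0,L]}Z>u(z)]=O(L/a^6)\to0$. The same bound holds at the other end.

Some restriction on $f$ just outside $[0,1]$ is necessary. Suppose $w$ is the normal density and $f(x)$ is a positive multiple of $|x|^{-1/2}$ for small negative $x$. Then $Z(0)$ is asymptotically normal with standard deviation of order $T^{1/4}$. The probability in (3) is therefore at most $\frac12+o(1)$ for every $z$.
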